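# OLMS Revisited: A Corrected Regret and Violation Guarantee With a Short Proof

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Online Learning Multi-path Scheduling (OLMS) framework of Cai, Chen, Zhang and Lui schedules packets over $K$ paths by solving a linear program on Thompson samples. Its main theorem asserts $O(\sqrt{KT\log T})$ regret and violation over $T$ slots in two applications. We show that the theorem is false as printed, for every scheduler, because it scores a single path against a benchmark defined for scheduling vectors. We then score the scheduling vector itself and prove the asserted rate in both applications, for fixed unknown means and without cancellation between slots. The result covers OLMS with uniform choice among the $L$ rounded paths, no change monitor, and any fallback rule. It assumes strict feasibility and, in the bandwidth constrained application, positive mean round-trip times. The constants depend only on $L$ and on the margin in these assumptions. The proof replaces the binomial tail estimates of the standard Thompson sampling analysis by one log-concavity inequality and one exact cancellation.**

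***Index Terms*—Constrained bandits, log-concavity, multi-path scheduling, regret analysis, Thompson sampling.**

## I. Introduction

A multi-path sender has to learn the bandwidth and round-trip time (RTT) of its paths while it uses them, and it often has to respect a limit on one of the two. OLMS [1] does this by drawing path characteristics from Beta posteriors and solving a linear program (LP) on the draws. Theorem 1 of [1] states that its regret and violation are $O(\sqrt{KT\log T})$ in a *maxRTT constrained* application and a *bandwidth constrained* application.

That theorem cannot be proved at its printed strength, because a two-path instance refutes it for every scheduler. We therefore prove a corrected statement, which keeps the sampling rule, the LPs, the benchmarks and the rate.

The main difficulty is the usual one for Thompson sampling. An overestimated path gets used, so its estimate is corrected. An underestimated path may go unused for a long time. Agrawal and Goyal [2] control this effect through the reciprocal of a posterior *tail probability*, whose expectation requires delicate estimates of binomial sums. We use the reciprocal of the posterior *density at the true mean*. After $n$ observations, this density is exactly $n+1$ times the probability of the observed number of successes. Taking the expectation of its reciprocal therefore amounts to counting integers.

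This paper contributes the following. 1) It gives a counterexample to the printed theorem. 2) It proves the corrected theorem under a margin assumption, treating both applications together. The only nontrivial probabilistic result quoted is Hoeffding's inequality. 3) In the unconstrained single-path case, where the printed statement is true, it gives a very short proof of the $O(\sqrt{KT\log T})$ bound of [2].

## II. Framework

### A. Time Slots and Path Characteristics

There are $K$ paths. The bandwidth and RTT measurements of path $i$ lie in $[0,1]$ and have fixed unknown means $b_i$ and $r_i$. Measurements are i.i.d. over time and independent across paths. For an integer $1\le L<K$, the set of scheduling vectors is
$$\chi=\Big\{v\in[0,1]^K:\ \sum_i v_i=L\Big\}.$$
For a set $Y$ of paths, write $v[Y]=\sum_{i\in Y}v_i$. Let $H_t$ be the history before slot $t$, and let $N_i^t$ be the number of earlier uses of path $i$.

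### B. The OLMS Algorithm

Each measurement $x$ is converted into a Bernoulli$(x)$ bit. Slot $t$ has three steps.

1. For each path and each characteristic, draw independently from $\mathrm{Beta}(S+1,N_i^t-S+1)$, where $S$ is the sum of the corresponding bits. The $2K$ draws $(\hat b,\hat r)$ form the *sample*.
2. Solve the application's LP on the sample to obtain $v^t\in\chi$, breaking ties by a fixed measurable rule.
3. Round $v^t$ to a random set of $L$ paths with marginals $v^t$ [3]. Choose $p_t$ uniformly from this set, send the packet on it, and measure only that path.

If the LP is infeasible, a fallback rule chooses $p_t$, and we put $v^t=0$. The fallback in [1] is minRTT; we allow any non-anticipating rule. In all cases,
$$v_i^t\le L\,\Pr(p_t=i\mid H_t,\hat b,\hat r).\tag{1}$$

Random choice in Step 3 follows the implementation and experiments of [1]. Section III of [1] instead takes the rounded path of largest weight, and the two rules agree for $L=1$. We analyze OLMS without the optional monitor that resets statistics when the network changes.

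### C. General Regret and Violation

Given a utility $U$, a constraint function $G$ and a benchmark $\mathsf{OPT}$, the measures in [1] are
$$\mathrm{Reg}_{\max}(T)=\mathbb E\sum_{t\le T}(\mathsf{OPT}_{\max}-U(p_t))^+,\qquad \mathrm{Reg}_{\min}(T)=\mathbb E\sum_{t\le T}(U(p_t)-\mathsf{OPT}_{\min})^+,$$
$$\mathrm{Vio}(T)=\mathbb E\sum_{t\le T}G(p_t)^+.$$

We call these the *path-level* measures. The *vector-level* measures $\overline{\mathrm{Reg}}$ and $\overline{\mathrm{Vio}}$ replace $U(p_t)$ and $G(p_t)$ by $\bar U(v^t)$ and $\bar G(v^t)$. Here $\bar U$ and $\bar G$ are the objective and constraint that define the benchmark. In both vector-level measures, a fallback slot is charged $L$, which bounds the charge of any other slot.

## III. Applications and Algorithm Analysis

### A. Application I: MaxRTT Constrained Scheduling

Here $U(p)=b_p$ and $G(p)=r_p-C_r$. The benchmark $\mathsf{OPT}_{\max}$ is the maximum of $\bar U$ over $\{v\in\chi:\bar G(v)\le0\}$, where
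$$\bar U(v)=v^\top b,\qquad \bar G(v)=\max_i v_ir_i-C_r.$$
OLMS solves this program with $(\hat b,\hat r)$ in place of $(b,r)$. We take $C_r\le1$, since the constraint is already vacuous at $C_r=1$.

### B. Application II: Bandwidth Constrained Scheduling

Here $U(p)=r_p$ and $G(p)=b_p-C_b$. The benchmark $\mathsf{OPT}_{\min}$ is the minimum of $\bar U$ over $\{v\in\chi:\bar G(v)\le0\}$, where
$$\bar U(v)=\max_i v_ir_i,\qquad \bar G(v)=v^\top b-C_b.$$
Again OLMS solves the sampled program. In either application, $v^*$ denotes a true optimal vector.

### C. Failure of the Printed Guarantee

*Proposition 1:* Let $K=2$, $L=1$, $b=(1,0)$, $r=(1,\frac12)$ and $C_r=C_b=\frac12$. Every scheduler has $\mathrm{Reg}_{\max}(T)+\mathrm{Vio}(T)=T/2$ in Application I, and $\mathrm{Reg}_{\min}(T)\ge T/6$ in Application II.

*Proof:* In both applications the constraint reduces to $v_1\le\frac12$. Hence $\mathsf{OPT}_{\max}=\frac12$. Path 1 incurs violation $\frac12$ and no regret, while path 2 incurs regret $\frac12$ and no violation. In Application II, the optimum is $v^*=(\frac13,\frac23)$ with $\mathsf{OPT}_{\min}=\frac13$, whereas $r_{p_t}\ge\frac12$. ∎

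Passing to vector-level measures is not enough by itself. In Application II, take $L=1$, $b=(0,1)$, $r=(1,\frac12)$ and $C_b=0$. The true LP is feasible, but almost surely every sampled LP is infeasible. A fallback that stays on the lower-RTT path then exceeds the threshold by $1$ in every slot. So mere feasibility does not suffice.

### D. Theoretical Guarantee of OLMS

An instance has *margin* $\gamma\in(0,1]$ if the following holds.

- *Application I:* $C_r\ge\gamma$, and either $KC_r\ge L$ or some $v\in\chi$ satisfies $v_i(r_i+\gamma)\le C_r$ for all $i$.
- *Application II:* $r_i\ge2\gamma$ for all $i$, and some set $A$ of $L$ paths satisfies $\sum_{i\in A}(b_i+2\gamma)\le C_b$.

Every strictly feasible instance has a margin, provided in Application II that all mean RTTs are positive. The instance of Proposition 1 has margin $\frac14$, so a margin does not rescue the path-level statement.

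*Theorem 1:* In either application, suppose that the instance has margin $\gamma$. Then for all $T\ge3$ the algorithm of Section II-B satisfies
$$\overline{\mathrm{Reg}}(T)\le 33L\gamma^{-3}\sqrt{KT\log T}+\kappa K\log T,$$
$$\overline{\mathrm{Vio}}(T)\le 6L\sqrt{KT\log T}+\kappa K\log T,$$
where $\kappa$ depends only on $L$ and $\gamma$. In particular, both measures are $O(\sqrt{KT\log T})$, with constants depending only on $L$ and $\gamma$.

The last sentence follows because both measures are at most $LT$ and $\min\{T,K\log T\}\le\sqrt{KT\log T}$.

## IV. Proof of the Guarantee

We may assume $K\le T$, since otherwise the bound $LT$ suffices. Put
$$\ell=\log T\ge1,\qquad w_n=3\sqrt{\frac{\ell}{n+1}},\qquad B=L\sqrt{KT\ell},$$
and note that $\sum_{n<m}w_n\le6\sqrt{m\ell}$. We generate each path's i.i.d. sequence of measurements and bits in advance, and let its $n$-th use reveal the $n$-th entry.

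### A. A Single Beta Posterior

Let $S_n$ be the sum of the first $n$ terms of an i.i.d. Bernoulli$(\mu)$ sequence. Given $S_n$, let $\theta$ have the posterior density
$$f_n(x)=(n+1)\binom n{S_n}x^{S_n}(1-x)^{n-S_n},\qquad 0\le x\le1,$$
extended by zero outside $[0,1]$. Almost surely $f_n(\mu)>0$. Call $S_n$ *typical* if $|S_n-n\mu|\le\sqrt{2n\ell}$.

*Lemma 1 (concentration):* $S_n$ is atypical with probability at most $2T^{-4}$. Given a typical $S_n$, we have $|\theta-\mu|>w_n$ with probability at most $2T^{-4}$.

*Proof:* Hoeffding's inequality [4] says that a binomial variable with $n$ trials deviates from its mean by at least $a$, in a given direction, with probability at most $e^{-2a^2/n}$. This gives the first claim.

For the second, $\theta$ is distributed as the $(S_n+1)$-th smallest of $n+1$ independent uniform variables. If $\theta>\mu+w_n$, at most $S_n$ of them lie below $\mu+w_n$. If $\theta<\mu-w_n$, at least $S_n+1$ of them lie below $\mu-w_n$. Either event is a binomial deviation of at least $(n+1)w_n-\sqrt{2n\ell}\ge\sqrt{2(n+1)\ell}$. ∎

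The next lemma is the main simplification.

*Lemma 2 (density at the true mean):* For every measurable $g\ge0$,
$$\mathbb E\Big[\int_0^1\mathbb 1\{\mu\le y<\theta\}\,g(y)\,dy\ \Big|\ S_n\Big]\le\frac{\mathbb E[g(\theta)\mid S_n]}{f_n(\mu)}.\tag{2}$$
Moreover,
$$\mathbb E\,\frac{\mathbb 1\{S_n\text{ typical}\}}{f_n(\mu)}\le w_n.\tag{3}$$

*Proof:* The density $f_n$ is log-concave. Hence, for $y\ge\mu$ and $x\ge0$,
$$f_n(\mu)f_n(y+x)\le f_n(\mu+x)f_n(y).$$
Integrating over $x\ge0$ gives $f_n(\mu)\Pr(\theta>y\mid S_n)\le f_n(y)$. Multiplying by $g(y)$ and integrating over $y\ge\mu$ gives (2).

When $S_n=s$, we have $f_n(\mu)=(n+1)\Pr(S_n=s)$. So each typical value of positive probability contributes exactly $1/(n+1)$ to (3). There are at most $2\sqrt{2n\ell}+1\le3\sqrt{(n+1)\ell}$ such values. ∎

### B. Summing the Errors

Define the *cost* of path $i$ by $c_i=1-b_i$ in Application I and $c_i=b_i$ in Application II. Define $\hat c_i$ in the same way from $\hat b_i$. After complementing the bits in Application I, $\hat c_i$ is a posterior draw for the mean $c_i$, so Lemmas 1 and 2 apply to it.

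Call slot $t$ *clean* if all $2K$ current bit sums are typical and both draws of each path $i$ lie within $w_{N_i^t}$ of the true means. By Lemma 1 and a union bound over the $2K$ sequences and all $n<T$, the expected number of unclean slots is at most
$$T\,(4KT\cdot T^{-4}+4KT^{-4})\le 8/T\le3.\tag{4}$$

Let $v^t(y;i)$ be the LP solution obtained when $\hat c_i$ alone is replaced by $y$, or $0$ if that LP is infeasible. Write $v_i^t(y)$ for its $i$-th coordinate. The two error terms are
$$W_t=\sum_i v_i^t\,w_{N_i^t},\qquad J_i^t=\int_0^1\mathbb 1\{c_i\le y<\hat c_i\}\,v_i^t(y)\,dy.$$
The first measures uncertainty on the paths that are used. The second measures the loss from overestimating the cost of path $i$.

*Lemma 3:* We have $\mathbb E\sum_tW_t\le6B$. For every path $i$ and integer $m\ge1$,
$$\mathbb E\sum_t\mathbb 1\{t\text{ clean},\ N_i^t<m\}\,J_i^t\le6L\sqrt{m\ell}.\tag{5}$$

*Proof:* By (1) and Cauchy–Schwarz,
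$$\mathbb E\sum_tW_t\le L\,\mathbb E\sum_i\sum_{n<N_i^{T+1}}w_n\le6L\,\mathbb E\sum_i\sqrt{N_i^{T+1}\ell}\le6B.$$

For (5), let $h_n=\mathbb 1\{n<m,\ S_n\text{ typical}\}/f_n(c_i)$, computed from the cost bits of path $i$. Condition on $H_t$ and on all draws except $\hat c_i$, and apply (2) with $g(y)=v_i^t(y)$. This bounds the left side of (5) by
$$\mathbb E\sum_t h_{N_i^t}v_i^t\le L\,\mathbb E\sum_t h_{N_i^t}\mathbb 1\{p_t=i\}\le L\sum_{n<m}\mathbb Eh_n\le6L\sqrt{m\ell}.$$
The three inequalities use (1), the fact that each use of path $i$ increases $N_i^t$, and (3). ∎

*Remark (the unconstrained case):* In Application I with $L=1$ and $C_r=1$, OLMS is ordinary Thompson sampling, and the proof is already complete. If path 1 is best, then $J_1^t=(\hat c_{p_t}-c_1)^+$. A clean slot therefore has $c_{p_t}-c_1\le W_t+J_1^t$. Lemma 3 with $m=T$, together with (4), gives the path-level bound
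$$\mathrm{Reg}_{\max}(T)\le6\sqrt{KT\log T}+6\sqrt{T\log T}+3.$$

### C. Structure of the Sampled Programs

This subsection is deterministic, and we omit $t$. We assume all $\hat r_i>0$, which holds almost surely.

For a feasible sample with solution $v$, define the *level* $z\in(0,1]$ to be $C_r$ in Application I and $\max_iv_i\hat r_i$ in Application II. Each $v_i$ is at most its *cap* $\min\{1,z/\hat r_i\}$. Call path $i$ *full* if $v_i$ equals its cap. A full path has $v_i\ge z$. Two facts describe the solution.

**(F1)** In Application II, if $v^\top\hat c<C_b$, then every path is full.

Indeed, if $i$ were not full, we could scale all other coordinates down slightly and give the freed weight to $i$. This would preserve feasibility and lower the objective.

**(F2)** In both applications, if $\hat c_i<\hat c_j$ and $v_j>0$, then $i$ is full.

Otherwise, moving a little weight from $j$ to $i$ lowers $v^\top\hat c$ and keeps $i$ below its cap. In Application I this contradicts optimality. In Application II it produces an optimal vector that contradicts (F1).

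Call a sample *regular* if its LP is feasible (Application I), or if some $L$ paths have total sampled cost at most $C_b-\gamma$ (Application II).

*Lemma 4 (comparison):* For a regular sample and every $u\in\chi$ with $\max_iu_ir_i\le z$,
$$v^\top\hat c-u^\top c\le\frac1\gamma\sum_iv_i|\hat r_i-r_i|+\sum_i\int_0^1\mathbb 1\{c_i\le y<\hat c_i\}\min\Big\{u_i,\frac{2v_i(y)}{\gamma^2}\Big\}dy.\tag{6}$$

*Proof:* The margin gives $u_j\le z/\gamma$ for all $j$, because $z\ge\gamma$ in Application I and $r_j\ge\gamma$ in Application II. If $j$ is full and $v_j<u_j$, then $v_j\hat r_j=z$, and so
$$u_j-v_j\le\frac{u_j}z\,v_j(\hat r_j-r_j)\le\frac1\gamma v_j|\hat r_j-r_j|.\tag{7}$$

Since $u$ and $v$ both sum to $L$,
$$v^\top\hat c-u^\top c=\int_0^1\big(u[\{j:c_j\le y\}]-v[\{j:\hat c_j\le y\}]\big)\,dy.$$
Fix $y$ and let $R=v[\{j:\hat c_j>y\}]$. The integrand is at most $R$, so we may assume $R>0$. By (F2), every $j$ with $\hat c_j\le y$ is then full. By (7), the integrand is also at most
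$$\frac1\gamma\sum_jv_j|\hat r_j-r_j|+\sum_{i:\,c_i\le y<\hat c_i}u_i.$$
The map $x\mapsto\min\{R,x\}$ is subadditive on $[0,\infty)$. It therefore suffices to show that $\min\{R,u_i\}\le2v_i(y)/\gamma^2$ whenever $y<\hat c_i$.

Let $v'=v(y;i)$, and let $z'$ be its level. Lowering a cost cannot raise the level, so $z'\le z$.

*Case 1: $i$ is not full in $v'$.* By (F2), $v'_j=0$ for all $j\ne i$ with $\hat c_j>y$. Each $j$ with $\hat c_j\le y$ has $v'_j\le v_j$, because it was full and its cap has not grown. Hence $v'_i\ge R$.

*Case 2: $i$ is full in $v'$.* Then $z'\le v'_i$. We claim that $z\le2v'_i/\gamma$, which gives $u_i\le2v'_i/\gamma^2$. In Application I the claim holds because $z=z'$. In Application II, we have $v'^\top\hat c\le C_b+v'_i$. Mix $v'$ with the indicator vector of the $L$ paths that witness regularity, giving the latter weight $\alpha=v'_i/(v'_i+\gamma)$. The mixture is feasible for the original sample, so $z\le z'+\alpha\le2v'_i/\gamma$. ∎

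### D. Irregular Slots

*Lemma 5:* The expected number of clean slots with an irregular sample is at most $\kappa_0K\ell$, where $\kappa_0=9\gamma^{-2}(1+L\gamma^{-2})(8\gamma^{-3})^{L/\gamma}$.

*Proof:* In Application I with $KC_r\ge L$, the vector $(L/K,\dots,L/K)$ is always feasible and there is nothing to prove. In the rest of Application I, let $a=r$ and let $A$ contain all paths. In Application II, let $a=b$ and take $A$ from the margin assumption. In both cases $|A|\le L/\gamma$, and a sample is regular whenever $\hat a_i\le a_i+\gamma$ for all $i\in A$.

Call path $i$ *new* in slot $t$ if $w_{N_i^t}>\gamma$. A path is used at most $9\ell/\gamma^2$ times while new. Let $Y$ be the set of new paths in $A$, and define two events.

- $O_t$: we have $\hat a_i\le a_i+\gamma$ for all $i\in Y$.
- $E_t$: every draw other than $(\hat a_i)_{i\in Y}$ is within its width $w_{N_j^t}$ of the true mean, and setting $\hat a_i=1$ for all $i\in Y$ gives an irregular sample.

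These events involve disjoint sets of draws, so they are independent given $H_t$. Every clean irregular slot satisfies $E_t$.

*Step 1: on $E_t\cap O_t$, we have $v[Y]\ge z$.* On this event the sample is regular, so $Y\ne\emptyset$.

In Application I, $E_t$ says that the caps outside $Y$ sum to less than $L-|Y|z$. The claim follows.

In Application II, suppose $v[Y]<z$. Then no path of $Y$ is full. By (F2), every path of positive weight has sampled cost at most $\min_{i\in Y}\hat c_i$. Since $v[Y]<1$, at least $L$ paths outside $Y$ have positive weight, and at least $|Y|$ of these lie outside $A$. Substitute $|Y|$ of the latter for $Y$ in $A$. The resulting $L$ paths avoid $Y$ and have total sampled cost at most $C_b-\gamma$, contradicting $E_t$.

*Step 2: charging to new paths.* On $E_t\cap O_t$, each path $j$ that is not new has $v_j\le z/\gamma$. This holds because $z\ge\gamma$ in Application I and $\hat r_j\ge r_j-\gamma\ge\gamma$ in Application II. Step 1 now gives
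$$L\le v[\{\text{new paths}\}]+(K/\gamma)\,v[Y].$$
Let $X_t=\mathbb 1\{p_t\text{ new}\}+(K/\gamma)\mathbb 1\{p_t\in Y\}$. By (1),
$$\Pr(E_t\mid H_t)\Pr(O_t\mid H_t)\le\mathbb E[X_t\mid H_t].$$

Let $\pi_{i,n}$ be the posterior probability of $\hat a_i\le a_i+\gamma$ after $n$ bits, and put $M_i=\sup_n1/\pi_{i,n}$. Then $1/\Pr(O_t\mid H_t)\le\prod_{i\in A}M_i$. The $M_i$ are independent, and $\sum_tX_t\le9K\ell\gamma^{-2}(1+L\gamma^{-2})$ always holds. Therefore
$$\sum_t\Pr(E_t)\le\mathbb E\sum_t\frac{X_t}{\Pr(O_t\mid H_t)}\le9K\ell\gamma^{-2}(1+L\gamma^{-2})\prod_{i\in A}\mathbb EM_i.$$

*Step 3: $\mathbb EM_i\le8\gamma^{-3}$.* Write $\mu=a_i$. If $\mu+\gamma\ge1$, then $M_i=1$. Otherwise let $I=[\mu+\gamma/3,\mu+2\gamma/3]$. For $s\in I$ and $x\in[\mu+\gamma,1]$, independence of the bits gives
$$\mathbb E\frac{f_n(x)}{f_n(s)}=\Big(1-\frac{(x-s)(s-\mu)}{s(1-s)}\Big)^n\le\Big(1-\frac{4\gamma^2}9\Big)^n.$$
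Cauchy–Schwarz gives $1/\int_If_n\le|I|^{-2}\int_I1/f_n$. Hence
$$\mathbb E\Big[\frac1{\pi_{i,n}}-1\Big]\le\mathbb E\frac{\int_{\mu+\gamma}^1f_n}{\int_If_n}\le\frac3\gamma\Big(1-\frac{4\gamma^2}9\Big)^n.$$
Summing over $n\ge0$ yields $\mathbb EM_i\le1+27/(4\gamma^3)\le8\gamma^{-3}$. ∎

### E. Proof of Theorem 1

By (4) and Lemma 5, unclean or irregular slots contribute at most $\kappa K\ell$ to either measure, where $\kappa=L(\kappa_0+3)$. These slots include all fallback slots.

Consider a clean regular slot. Since $v^t$ satisfies the sampled constraint, $\bar G(v^t)\le W_t$. Lemma 3 then gives the violation bound.

For the regret, put $m=\lceil T/K\rceil\le2T/K$ and
$$D_t=\frac{W_t}\gamma+Lw_m+\frac2{\gamma^2}\sum_{i:\,N_i^t<m}J_i^t.$$
The right side of (6) is at most $D_t$, because the integral of a path with $N_i^t\ge m$ is at most $u_iw_m$. By Lemma 3,
$$\mathbb E\sum_{t\text{ clean}}D_t\le\frac{6B}\gamma+3B+\frac{12LK\sqrt{m\ell}}{\gamma^2}\le\frac{27B}{\gamma^2}.$$
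It remains to show that the regret of the slot is at most $W_t+D_t/\gamma$. Summing then gives $6B+27B/\gamma^3\le33B/\gamma^3$.

*Application I.* Lemma 4 with $u=v^*$ gives
$$\mathsf{OPT}_{\max}-v^\top b=v^\top c-v^{*\top}c\le W_t+D_t.$$

*Application II.* Write $z^*=\mathsf{OPT}_{\min}$ and $\alpha=z-z^*\le1$. Since $\bar U(v)\le z+W_t$, it suffices to prove $\alpha\le D_t/\gamma$. We may assume $\alpha>0$.

If $v^\top\hat c=C_b$, take $u=(1-\alpha)v^*+\alpha\mathbf 1_A$. Then $u_ir_i\le z^*+\alpha=z$ for all $i$, and $u^\top c\le C_b-\alpha\gamma$. Lemma 4 gives $\alpha\gamma\le D_t$.

If $v^\top\hat c<C_b$, every path is full by (F1). The set $Q=\{j:v_j<1\}$ is nonempty because $L<K$. Also $v[Q]\le v^*[Q]$, because $v\ge v^*$ outside $Q$. So some $j\in Q$ has $v_j\le v_j^*$, and
$$z=v_j\hat r_j\le v_j^*r_j+W_t\le z^*+D_t/\gamma.\qquad∎$$

## V. Discussions

*1) Relation to the printed statement:* Theorem 1 falls short of the printed theorem in its measures and in its hypotheses. Section III-C shows that the measures must change and that feasibility alone is insufficient. We have not shown that the lower bound on the mean RTTs in Application II is necessary. We also do not treat the largest-weight rule for $L\ge2$, or the monitor. The supplementary proof of [1] was not available to us, so Proposition 1 addresses the statement and definitions in the article itself.

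*2) The experimental instances:* The maxRTT instance of [1] has $KC_r=L=2$ and margin $\frac12$, so Theorem 1 applies to its parameters. Its path-level regret is at least $0.38T$, since $\mathsf{OPT}_{\max}>0.98$ while every $b_i\le0.6$. In the bandwidth instance, the two smallest bandwidths sum to exactly $C_b$. That instance has no margin and is not covered.

## VI. Related Work

The closest analysis is that of Agrawal and Goyal [2], who proved the $O(\sqrt{KT\log T})$ bound for unconstrained Thompson sampling with Beta priors. The idea of charging missed uses of a good arm to its actual uses is theirs, and Lemma 1 is a standard Beta–binomial argument of the kind they use. Their key estimate [2, Lemma 4 of the arXiv version] splits a binomial sum into four ranges and invokes sharp bounds on partial binomial sums. Lemma 2 replaces that estimate and removes the need for gaps and per-arm thresholds.

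The ingredients of Lemma 2 are classical. Inequality (2) comes from the monotone hazard rate of a log-concave density [5]. The quantity $1/f_n(\mu)$ is the mixture likelihood ratio used for confidence sequences by Robbins [6] and Lai [7]. We know of no earlier use of this combination in a regret proof, and of no earlier proof of Theorem 1.

Summing confidence widths along the chosen actions is the method of Russo and Van Roy [8], which Ferreira et al. [9] applied to sampled LPs. Those bounds average over a prior, whereas Theorem 1 concerns fixed means. Wang and Chen [10] exploit greedy structure in Thompson sampling for matroids, where the feasible set is known. Saxena et al. [11] study Beta sampling with one unknown linear constraint, under strict feasibility and nondegeneracy, with measures that allow cancellation between slots.

Gangrade and Saligrama [12] use measures of our vector-level form for safe linear bandits, with modified sampling schemes. They also use the standard device of mixing with a strictly feasible point. For zero-sum games, Abe et al. [13] use jointly accurate posterior draws to force observations, an argument close in spirit to Lemma 5.

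## VII. Conclusion and Future Work

The printed OLMS guarantee fails for every scheduler. For the algorithm of Section II-B, its rate is valid in both applications when performance is measured on the scheduling vector and the instance has a margin. The central step is to charge estimation losses to the reciprocal posterior density at the true mean. Two questions remain open: whether the RTT lower bound in Application II can be removed, and whether $\kappa$ can be made polynomial in $L$ and $1/\gamma$.
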